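\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Additive models with dependent predictors]{Additive models with
latent-variable and exchangeable predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the error of approximating a function on $[0,1]^n$ by sums of
functions of $m$ variables, for two kinds of predictor distributions under
which concentration of measure can fail. The function is only assumed to
satisfy the Hegland--Pestov bound on its mixed derivatives of one order
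$k\le m$. If the predictors are independent given a latent variable, and the
conditional distribution functions form a set of doubling dimension $D\ge1$,
the $L_2$-error is $O((D/m)^{k/4})$ for all $n$ and $O((D/m)^{k/2})$ once
$n\ge(m/D)^{D+2}$. For exchangeable predictors it is $O(m^{-k/2})$ when
$m\le\sqrt n$. The constants depend only on $k$ and the derivative bound.
The exponent $k/2$ is best possible in both settings, and in the worst case
$m$ has to be at least of order $D$. For independent predictors with
arbitrary marginals and $m<n$, the exact worst-case rate is $(nm)^{-k/4}$.
\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the accuracy of additive models \cite{HT} when
the predictor variables are numerous and strongly dependent. A function $f$
on $\Omega=[0,1]^n$ is to be approximated by a function of interaction order
$m$,
\begin{equation}
\label{eq:model}
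g(x)=\sum_{S\subset\{1,\dots,n\},\ \abs S\le m}g_S(x_S),
\qquad x_S=(x_i)_{i\in S},
\end{equation}
and the error is measured in $L_2(P)$, where $P$ is the law of the
predictors.

Hegland and Pestov \cite{HP} treated this problem as a continuation of
concentration of measure, which is the case $m=0$. In place of the Lipschitz
constant they proposed the quantity $L_k=L_k(f)$ given by
\begin{equation}
\label{eq:L}
L_k=n^{k/2}\abs f_k,\qquad
\abs f_k^2=\sup_{x\in\Omega}\sum_{\abs S=k}(\partial_Sf(x))^2,\qquad
\partial_S=\prod_{i\in S}\frac{\partial}{\partial x_i}.
\end{equation}
For independent predictors with sufficiently regular marginals, the ANOVA
decomposition cut off at order $k-1$ has error $O(L_kn^{-k/2})$. Their
motivation was the success of low-order models such as MARS \cite{Fr} on real
data, whose variables are highly correlated. However, their bound on the
squared error for dependent variables contains the factor
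$\norm{dP/dP^\otimes}_\infty$, where $P^\otimes$ is the product of the
marginals. This factor is exponential in $n$ already for a mixture of two
i.i.d.\ laws.

One is thus led to ask whether low interaction orders still suffice when the
predictors share common factors and there is no concentration at all. We show
that they do in the two standard models of such data, under no assumption on
$f$ other than a bound on $L_k$ for one $k\le m$. Below, $C_k$ depends only
on $k$.

In the first model the predictors are independent given a latent variable.
The latent law is arbitrary, and the conditional laws may differ between
coordinates and need not have densities. The only assumption is that the
conditional distribution functions form a set of dimension at most $D$, in a
sense equivalent to doubling dimension (Subsection \ref{assumptions}).
Theorem \ref{latent}, our main result, gives a model of order $m$ with
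\begin{equation}
\label{eq:main}
\norm{f-g}_{L_2(P)}\le C_kL_k
\min\Bigl\{\sqrt{\frac Dm},\ \frac Dm+n^{-1/(D+2)}\Bigr\}^{k/2}.
\end{equation}
So the order needed for a given accuracy is at most proportional to the
latent dimension, whatever the number of predictors. In the second model the
predictors are exchangeable. Here the family of possible laws is
infinite-dimensional, yet Theorem \ref{exch} gives a single $g$ of order $m$
with
\begin{equation}
\label{eq:main2}
\norm{f-g}_{L_2(P)}\le C_kL_k\Bigl(\frac1m+\frac1{\sqrt n}\Bigr)^{k/2}
\quad\text{for every exchangeable }P.
\end{equation}
For symmetric $f$ this bound holds in the uniform norm, and therefore for
every distribution of the predictors.

The examples of Section \ref{examples} show that the power $m^{-k/2}$ cannot
be improved in either bound, that for large $n$ the dependence on $D$ is
optimal when $k=1$, and that for every $k$ orders $m\le D/50$ may achieve
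nothing. We also settle the independent case for arbitrary marginals. For
$k-1\le m<n$ the worst error is of order $L_k(n(m+1))^{-k/4}$. In particular,
the rate $n^{-k/2}$ of \cite{HP} requires a hypothesis on the marginals.

Most work on ANOVA decompositions with dependent variables concerns their
existence, stability and estimation under bounds on the joint density
\cite{St,CGP,FBGL}. Dimension-free estimates are known under functional
inequalities: higher-order concentration in \cite{BGS}, low-degree
approximation under a Poincar\'e inequality for all conditional laws in
\cite{CGMV}, and polynomial approximation under strong log-concavity in
\cite{SLC}. These hypotheses imply concentration, so they do not hold
uniformly in $n$ when there is a common factor. Closer to our setting,
Jackson's theorem and its multivariate forms are used in \cite{LRSS,TKV} to
learn mixtures of i.i.d.\ laws on a finite alphabet. For mixtures of coins
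this gives the accuracy $1/m$ which also underlies (\ref{eq:main}). We know
of no earlier bound in terms of (\ref{eq:L}) which is uniform in $n$ and
covers either of our two models.

Several ideas in the proofs are borrowed. Estimation under a bound on metric
dimension is due to Le Cam \cite{LC}, and the use of a few coordinates to
split a law into nearly product pieces appears in \cite{Au}. Lemma
\ref{select} extends the Jackson theorem of Newman and Shapiro \cite{NS} from
linear to doubling dimension. Its proof follows the principle that quantum
estimation procedures yield good polynomials \cite{DW}, and imitates
amplitude amplification \cite{BHMT} and randomised measurement \cite{HKP}.
A quantum analogue of the first step of Lemma \ref{tree} is in \cite{vA}. No
result on quantum computation is used.

\section{Guiding observations}

\subsection{A common factor destroys concentration}
Choose $\theta\in[0,1]$ at random and let $x_1,\dots,x_n$ be independent
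tosses of a coin with bias $\theta$. Their mean has $L_1=1$, and its variance
does not tend to zero unless $\theta$ is constant. In that case $P$ is nearly
singular to $P^\otimes$ for large $n$, and an expansion around $P^\otimes$
has no reason to be accurate.

On the other hand, the point $x$ itself shows which product measure produced
it. We therefore expand $f$ around many product measures $\lambda$ and let
$x$ choose among them:
\begin{equation}
\label{eq:scheme}
g(x)=\sum_\lambda Q_\lambda(x)\,\Pi^\lambda f(x),\qquad
Q_\lambda\ge0,\quad\sum_\lambda Q_\lambda=1.
\end{equation}
Here $\Pi^\lambda f$ is the ANOVA decomposition with respect to $\lambda$,
cut off at order $k-1$. If the weights have order $m-k+1$, then $g$ has
order $m$.

\subsection{Polynomials are more accurate than samples}
The obvious weights come from reading about $m$ coordinates, which locates
$\theta$ to within $m^{-1/2}$. But the individual terms of $Q_\lambda$ need
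not be probabilities. Only their sum has to be nonnegative, and the Jackson
kernel is a nonnegative polynomial of degree $m$ which locates $\theta$ to
within $1/m$. This accounts for the two terms of the minimum in
(\ref{eq:main}).

Two things are thus required. One is an error bound for $\Pi^\lambda f$ when
$\lambda$ is only an estimate of the true measure, possibly singular to it.
The other is a substitute for the Jackson kernel on a general family of
measures.

\subsection{Our assumptions\label{assumptions}}
Throughout, $1\le k\le n$ and $f\in C^k(\Omega)$. The space of functions
(\ref{eq:model}) with bounded Borel terms is denoted by $V_m$, so that
$V_aV_b\subset V_{a+b}$. Constants $C,C_k,C_q$ depend only on their
subscripts and may change from line to line.

Let $U$ be Lebesgue measure on $[0,1]$. For a measure $\lambda$ on $[0,1]$
write $F_\lambda$ for its distribution function and $\lambda'$ for the
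density of its absolutely continuous part. We abbreviate $F_{\delta_x}$ to
$F_x$. For probability measures $\mu,\lambda$ and $\phi\in C^1$,
\begin{equation}
\label{eq:parts}
\int\phi\,d(\mu-\lambda)=\int_0^1\phi'(y)(F_\lambda-F_\mu)(y)\,dy.
\end{equation}
The error made in replacing $\mu$ by $\lambda$ will be measured by
$$
\Delta(\mu,\lambda)=\int_0^1\frac{(F_\mu-F_\lambda)^2}{\lambda'}\,dy,
$$
a squared negative Sobolev norm familiar from optimal transport \cite{Pe}.

To a product measure $\mu=\bigotimes\mu_i$ we attach the point
$F_\mu=(F_{\mu_1},\dots,F_{\mu_n})$ in the unit ball of the Hilbert space
$\mathcal H=L_2[0,1]^n$, normed by $\norm e^2=\frac1n\sum_i\norm{e_i}_2^2$.
Put $\rho(\mu,\nu)=\norm{F_\mu-F_\nu}\le1$.

A metric space has \emph{dimension at most $D$}, where $D\ge1$, if for all
$\e>0$ and $R\ge1$ every $\e$-separated subset of diameter at most $R\e$ has
at most $(3R)^D$ points. Up to a constant factor this is the doubling
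dimension. Subsets of an $r$-dimensional normed space have dimension at most
$r$, by comparing volumes. A set of $N\ge3$ points has dimension at most
$\log_3N$.

Let $\M$ be a family of product measures which has dimension at most $D$ with
respect to $\rho$. Call $\sigma>0$ \emph{admissible} if either $\sigma\ge1$,
or else $D\le n\sigma^2$ and all $F_\mu$, $\mu\in\M$, lie within $\sigma$ of
a linear subspace $\mathcal E\subset\mathcal H$ with
$\dim\mathcal E\le n\sigma^2$. The number
\begin{equation}
\label{eq:sigma}
\sigma=3n^{-1/(D+2)}
\end{equation}
is always admissible. Indeed, if $\sigma<1$, take the span of a maximal
$\sigma$-separated set and note that $D\le(3/\sigma)^D\le n\sigma^2$.

For instance, in latent class and mixed membership models one has
$\mu_i=\sum_{a=1}^r\theta_a\mu_{i,a}$, and one can take $D=r$ and
$\sigma=\sqrt{r/n}$. As a second instance, consider the factor model
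$x_i=\ip{a_i}\theta+\xi_i$ with $\theta\in\Theta\subset\R^r$, values in
$[0,1]$, and independent noise variables with densities bounded by $\beta$. A
shift by $t$ moves a distribution function by an amount between $\abs t$ and
$\sqrt\beta\,\abs t$ in $L_2[0,1]$. Hence one can take
$D=r(1+\frac12\log_3\beta)$, whatever the loadings $a_i$.

\section{Approximation with additive functions}

\subsection{Independent random variables}
For $0\le u\le1$ put
$$
T_uf(x)=\int f\,d\bigotimes_{i=1}^n\bigl((1-u)\delta_{x_i}+uU\bigr).
$$
The first lemma recovers $f$ from these averages using mixed derivatives
only.

\begin{lemma}
\label{smooth}
For $0<h\le1/k$ and all $x\in\Omega$,
$$
\Bigl|\sum_{j=0}^k(-1)^j\binom kjT_{jh}f(x)\Bigr|\le L_kh^{k/2}.
$$
\end{lemma}

\begin{proof}
Independently put each index into one of the disjoint sets $A_1,\dots,A_k$,
with probability $h$ for each, or into none of them. Let $Y$ be uniform on
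$\Omega$, and let $e^j$ equal $Y-x$ on $A_j$ and $0$ elsewhere. Then
$\E f(x+\sum_{j\in J}e^j)=T_{\abs Jh}f(x)$ for $J\subset\{1,\dots,k\}$. Up to
sign, the sum to be estimated is therefore
$$
\E\int_{[0,1]^k}\sum_{i_1\in A_1,\dots,i_k\in A_k}
\partial_{i_1\cdots i_k}f\Bigl(x+\sum_jt_je^j\Bigr)
e^1_{i_1}\cdots e^k_{i_k}\,dt.
$$
By the Cauchy--Schwarz inequality its modulus is at most
$\abs f_k(\E\prod_j\abs{A_j})^{1/2}\le\abs f_k(nh)^{k/2}$.
\end{proof}

For a product measure $\lambda$ the ANOVA decomposition
$f=\sum_Sf^\lambda_S$ is defined at every point of $\Omega$ by
$$
f_S^\lambda(x)=\int f\,d\Bigl[\bigotimes_{i\in S}(\delta_{x_i}-\lambda_i)
\otimes\bigotimes_{i\notin S}\lambda_i\Bigr].
$$
Its terms are orthogonal in $L_2(\lambda)$ \cite{ES}.

\begin{theorem}
\label{indep}
Let $\mu$ be any product measure on $\Omega$ and let $k-1\le m<n$. There is
$g\in V_m$ with $\norm{f-g}_{L_2(\mu)}\le C_kL_k(n(m+1))^{-k/4}$.
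\end{theorem}

\begin{proof}
Let $E_i$ denote integration in $x_i$ against $\mu_i$, and let
$\nabla_S=\prod_{i\in S}(I-E_i)$. Fix $u>0$ and write
$G(x)=T_uf(x)=\E f(Y)$, where $Y$ has the law in the definition of $T_u$. For
$\abs S=k$, formula (\ref{eq:parts}) gives
$$
\nabla_SG(x)=(1-u)^k\int\E\,\partial_Sf(y_S,Y_{S^c})
\prod_{i\in S}(F_{\mu_i}-F_{x_i})(y_i)\,dy_S.
$$
The law of $Y_S$ dominates $u^k\,dy_S$, so
$(\nabla_SG(x))^2\le u^{-k}\E(\partial_Sf(Y))^2$. Summing over $S$ and
integrating,
$$
\sum_A\binom{\abs A}k\norm{G_A^\mu}_2^2
=\sum_{\abs S=k}\norm{\nabla_SG}_2^2\le u^{-k}\abs f_k^2.
$$
As $\binom{m+1}k\ge((m+1)/k)^k$, the function $T_uf$ lies within
$C_kL_k(n(m+1)u)^{-k/2}$ of $\sum_{\abs A\le m}G^\mu_A\in V_m$. Now apply
Lemma \ref{smooth} with $h=(n(m+1))^{-1/2}\le1/k$.
\end{proof}

\subsection{Expansion around an estimated product measure}
Put
$$
\Pi^\lambda f=\sum_{\abs S<k}f^\lambda_S\in V_{k-1},\qquad
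R^\lambda f=f-\Pi^\lambda f.
$$
The next theorem replaces the density ratio in \cite{HP} by an average of
one-dimensional discrepancies. We write $\mu_z=\frac1n\sum_i\delta_{z_i}$ for
the empirical measure of a point $z\in\Omega$.

\begin{theorem}
\label{key}
Let $0<h\le1/(2k)$ and let $\lambda=\bigotimes\lambda_i$ satisfy
$\lambda_i'\ge h$ for all $i$. Suppose that either
\begin{enumerate}
\item[(a)] $P=\bigotimes\mu_i$ and $2\le p<\infty$; or
\item[(b)] $P$ is the law of a uniformly random permutation of the
coordinates of a point $z$, all $\mu_i$ equal $\mu_z$, all $\lambda_i$
coincide, and $p=2$.
\end{enumerate}
Then
$$
\norm{R^\lambda f}_{L_p(P)}\le C_kL_k
\Bigl(\frac1n\sum_{i=1}^n\Delta(\mu_i,\lambda_i)+h+\frac p{nh}\Bigr)^{k/2}.
$$
\end{theorem}

\begin{proof}
\emph{Step 1: Taylor's formula.}
For $g\in V_{k-1}$ the value $T_ug(x)$ is a polynomial in $u$ of degree less
than $k$. So the sum in Lemma \ref{smooth} does not change when $f$ is
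replaced by $R^\lambda f$, and it suffices to bound $T_uR^\lambda f$ for
$h\le u\le kh$. Let $\kappa_i=(1-u)\delta_{x_i}+uU$ and
$$
\Phi_x(t)=\int f\,d\bigotimes_i\bigl(\lambda_i+t(\kappa_i-\lambda_i)\bigr)
=\sum_St^{\abs S}\,T_uf_S^\lambda(x).
$$
Then
\begin{equation}
\label{eq:taylor}
T_uR^\lambda f(x)=\int_0^1\frac{(1-t)^{k-1}}{(k-1)!}\,\Phi_x^{(k)}(t)\,dt.
\end{equation}

\emph{Step 2: a formula for the derivative.}
Fix $0<t<1$ and put $s=1-t$. We have
$$
\lambda_i+t(\kappa_i-\lambda_i)=t(1-u)\delta_{x_i}+k\omega_i,\qquad
\omega_i=\frac{s\lambda_i+tuU}k.
$$
The measure $\omega_i$ does not depend on $x$, has mass
$\alpha=(s+tu)/k\ge s/k$, and satisfies
$\omega_i'\ge\max\{h,s\lambda_i'\}/k$. Colour the indices independently,
using each of the colours $1,\dots,k$ with probability $\alpha$ and the
colour $0$ otherwise. Let $A_0,\dots,A_k$ be the colour classes. Put
$Y_i=x_i$ for $i\in A_0$, and draw the other $Y_i$ independently from
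$\omega_i/\alpha$. Then $\Phi_x(t)=\E f(Y)$.

Let $v_i$ be the density of $(F_{\lambda_i}-F_{\kappa_i})(y)\,dy$ with respect
to $\omega_i$. It is an element of $H_i=L_2(\omega_i/\alpha)$ which depends on
$x$ only through $x_i$. Differentiating $\Phi_x$ $k$ times replaces $k$
distinct factors, in all orders, by $\kappa_i-\lambda_i$. By
(\ref{eq:parts}),
$$
\Phi_x^{(k)}(t)=\E\sum_{i_1\in A_1,\dots,i_k\in A_k}
\partial_{i_1\cdots i_k}f(Y)\,v_{i_1}(Y_{i_1})\cdots v_{i_k}(Y_{i_k}).
$$
Fix a colouring with $A_1,\dots,A_k$ nonempty, since the others contribute
zero. The expectation over $Y$ is then $\ip a{W_1\otimes\dots\otimes W_k}$,
where
$$
W_j=(v_i)_{i\in A_j}\in\bigoplus_{i\in A_j}H_i,\qquad
a_{i_1\cdots i_k}=
\E\bigl(\partial_{i_1\cdots i_k}f(Y)\mid Y_{i_1},\dots,Y_{i_k}\bigr).
$$
Jensen's inequality gives $\norm a\le\abs f_k$. The tensor $a$ depends on $x$
only through $x_{A_0}$, and $W_j$ only through $x_{A_j}$.

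Let $\bar v_i$ be the mean of $v_i$ under $P$. It is the density of
$(F_{\lambda_i}-F_{\mu_i}+u(F_{\mu_i}-F_U))\,dy$ with respect to $\omega_i$.
The lower bounds on $\omega_i'$ give
\begin{equation}
\label{eq:Mb}
\begin{split}
\norm{v_i}^2&=\frac1\alpha\int_0^1
\frac{(F_{\lambda_i}-F_{\kappa_i})^2}{\omega_i'}\,dy
\le M^2:=\frac{k^2}{sh},\\
b^2&:=\alpha\sum_i\norm{\bar v_i}^2
\le\frac{2k}s\sum_i\Delta(\mu_i,\lambda_i)+2k^3nh.
\end{split}
\end{equation}

\emph{Step 3: averaging over $x$.}
Put $B_j^2=\sum_{i\in A_j}\norm{\bar v_i}^2$. We claim that for a fixed
colouring
\begin{equation}
\label{eq:colour}
\norm{\ip a{W_1\otimes\dots\otimes W_k}}_{L_p(P)}
\le\abs f_k\prod_{j=1}^k\bigl(B_j+C_k\sqrt p\,M\bigr).
\end{equation}
For a random vector in a Hilbert space write
$[W]_p=\sup_{\norm e=1}\norm{\ip eW}_p$. If $W,W'$ are independent and
$p\ge2$, then $[W\otimes W']_p\le[W]_p[W']_p$. Indeed, for
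$c=\sum_lc_l\otimes e_l$ with orthonormal $e_l$, conditioning on $W$ and the
triangle inequality in $L_{p/2}$ give
$$
\norm{\ip c{W\otimes W'}}_p
\le[W']_p\Bigl\|\sum_l\ip{c_l}W^2\Bigr\|_{p/2}^{1/2}
\le[W']_p[W]_p\norm c.
$$

In case (a), condition on $x_{A_0}$. Then $a$ is fixed and the $W_j$ are
independent. For a unit vector $e$, the variable $\ip e{W_j}$ has mean at most
$B_j$ in modulus and is a sum of independent terms bounded by $M\norm{e_i}$.
Hoeffding's inequality \cite{Ho63} gives $[W_j]_p\le B_j+C\sqrt p\,M$, and
(\ref{eq:colour}) follows.

In case (b), all $H_i$ coincide, $v_i=v(x_i)$ for a single map $v$, and all
$\bar v_i$ equal one vector $\bar v$. Condition on $x_{A_0}$ and on the
multiset of values in each $A_j$. Then $a$ is fixed and the $W_j$ are
independent uniformly permuted lists. Let $N=\abs{A_j}$ and let $w_j$ be the
average of the $j$-th list. For $N\ge2$ and a uniform permutation $\tau$, the
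variance of $\sum_ic_{i,\tau(i)}$ is at most
$\frac1{N-1}\sum_{i,l}c_{i,l}^2$ \cite{Ho51}, and for $N=1$ it is zero.
Hence, conditionally,
$$
[W_j]_2\le\sqrt N\norm{w_j}+2M\le B_j+2M+\sqrt N\norm{w_j-\bar v}.
$$
Now $w_j$ is the mean of $N$ draws without replacement from
$v(z_1),\dots,v(z_n)$. For centred real data $c_1,\dots,c_n$, the $2k$-th
moment of $\sqrt N$ times such a mean is at most $C_k\frac1n\sum_ic_i^{2k}$.
This follows from comparison with sampling with replacement
\cite[Theorem 4]{Ho63} and the Marcinkiewicz--Zygmund inequality. Take
$c_i=\ip{v(z_i)-\bar v}\xi$ and average over a standard Gaussian vector $\xi$
in the span of the $v(z_i)$. This shows that $\sqrt N\norm{w_j-\bar v}$ has
$L_{2k}$-norm at most $C_kM$. H\"older's inequality gives (\ref{eq:colour}).

\emph{Step 4: averaging over the colouring.}
Each $B_j^2$ is a sum of independent variables with values in $[0,M^2]$ and
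total mean $b^2$. Separating one summand gives
$\E B_j^{2l+2}\le b^2\,\E(B_j^2+M^2)^l$, so
$\E B_j^{2k}\le(b^2+kM^2)^k$ by induction. From (\ref{eq:colour}), the
inequalities of Minkowski and H\"older, and (\ref{eq:Mb}), we get
\begin{align*}
\norm{\Phi_x^{(k)}(t)}_{L_p(P)}&\le C_k\abs f_k(b^2+pM^2)^{k/2}\\
&\le C_k\abs f_k\,s^{-k/2}
\Bigl(\sum_i\Delta(\mu_i,\lambda_i)+nh+\frac ph\Bigr)^{k/2}.
\end{align*}
Insert this in (\ref{eq:taylor}) and use $\int_0^1s^{k/2-1}ds=2/k$.
\end{proof}

\subsection{Conditionally independent random variables}
We begin with the substitute for the Jackson kernel. The dimension of the
surrounding space does not enter its estimate.

\begin{lemma}
\label{select}
Let $K$ be a finite nonempty subset of the unit ball $B$ of a Euclidean
space, and let $K$ have dimension at most $D$. For every $q\ge1$ and $m\ge0$
there are polynomials $Q_t$, $t\in K$, of degree at most $m$, such that for
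all $z\in B$ one has $Q_t(z)\ge0$, $\sum_tQ_t(z)=1$ and
$$
\sum_{t\in K}Q_t(z)\norm{z-t}^q\le C_q\Bigl(\dist(z,K)+\frac D{m+1}\Bigr)^q.
$$
\end{lemma}

\begin{proof}
We describe a random choice of $t\in K$ whose probabilities are polynomials
in $z$.

\emph{One observation.}
Fix $c\in K$ and an integer $l\ge1$. For $z\in B$ put $w=(z-c)/2$, write
$\norm w=\sin\varphi$, and let
$$
a=\frac{\sin^2l\varphi}{l^2\sin^2\varphi}
=\frac1{l^2}\sum_{i,j=1}^l\cos2(i-j)\varphi.
$$
This is a polynomial of degree $l-1$ in $\norm w^2$. It satisfies
$0\le a\le1$, $al^2\norm w^2\le1$ and $1-a\le2l^2\norm w^2$, and $a=1$ if
$l=1$. Consequently
$$
p_z(\xi)=1+\frac a2\bigl((1+l\ip w\xi)^2-1-l^2\norm w^2\bigr)
$$
is a probability density with respect to the standard Gaussian measure
$\gamma$, and it is a polynomial of degree at most $2l$ in $z$. Under this
density $\E\xi=alw$, so $\zeta=c+2\xi/l$ has mean $z'=c+a(z-c)$. Since
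$p_z(\xi)\le2+al^2\ip w\xi^2$, we have $\norm{p_z}_{L_2(\gamma)}\le4$. By the
Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:subg}
\E\exp(\ip e\xi^2/8)\le5\quad\text{for every unit vector }e.
\end{equation}

\emph{One stage.}
Let $\e\le2$ be a power of two and let $l=\max\{1,1/(8\e)\}$. Let $K'$ be a
maximal $\e/100$-separated subset of $\{t\in K:\norm{t-c}\le2\e\}$. It has at
most $1200^D$ points. Average $r$ independent copies of $\zeta$, and let $c'$
be the point of $K'$ nearest to the average $\bar\zeta$, with ties broken by
a fixed rule. The rule leading from the $\xi$'s to $c'$ does not involve $z$.
So the probability of each value of $c'$ is a polynomial of degree at most
$2lr$ in $z$.

Suppose that $\norm{z-c}\le\e$ and $\dist(z,K)\le\e/100$. Then
$\norm{z'-z}\le\e/128$, and some $t_0\in K'$ has $\norm{t_0-z}\le\e/50$. Let
$t\in K'$ satisfy $\norm{t-z}>\e/2$, and let $e$ be the unit vector along
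$t-t_0$. If $c'=t$, then $\ip{\bar\zeta-t_0}e\ge\norm{t-t_0}/2\ge0.24\e$, and
hence $\ip{\bar\zeta-z'}e\ge\e/5$. As $2/l\le16\e$, the subgaussian bound
(\ref{eq:subg}) shows that this has probability at most $e^{-r/C}$.
Therefore
\begin{equation}
\label{eq:fail}
\Pr\{\norm{c'-z}>\e/2\}\le1200^De^{-r/C}.
\end{equation}

\emph{Iteration.}
Start from a fixed $c_0\in K$. For $0\le j<J$, pass from $c_j$ to $c_{j+1}$
by a stage with $\e_j=2^{1-j}$ and $r_j=\lceil C_q(D+J-j)\rceil$. Here $C_q$
is chosen so that the right side of (\ref{eq:fail}) is at most
$2^{-(q+1)(J-j)}$. Put $Q_t(z)=\Pr\{c_J=t\}$. Its degree is at most
$$
m_J:=\sum_{j<J}2l_jr_j\le C_qD\,2^J.
$$
We always have $\norm{c_{j+1}-c_j}\le2\e_j$, so $\norm{z-c_j}\le\e_j$ implies
$\norm{z-c_J}\le5\e_j$. Let $j_*$ be the first $j$ for which $j=J$ or
$\e_j<100\dist(z,K)$. Splitting according to the first $j<j_*$, if any, with
$\norm{z-c_{j+1}}>\e_{j+1}$, we get
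$$
\E\norm{z-c_J}^q\le(5\e_{j_*})^q+\sum_{j<j_*}(5\e_j)^q2^{-(q+1)(J-j)}
\le C_q\bigl(\dist(z,K)+2^{-J}\bigr)^q.
$$
Take the largest $J\ge0$ with $m_J\le m$. Then $m_{J+1}\ge m+1$, and so
$2^{-J}\le C_qD/(m+1)$.
\end{proof}

\begin{theorem}
\label{latent}
Let $\M$ be a family of product measures on $\Omega$ of dimension at most
$D$, and let $m\ge k$. Let
$$
\delta=\sqrt{D/m}\qquad\text{or}\qquad\delta=D/m+\sigma,
$$
where $\sigma$ is admissible, for example $\sigma=3n^{-1/(D+2)}$. Then there
is $g\in V_m$, depending linearly on $f$, such that
$$
\norm{f-g}_{L_2(\mu)}\le C_kL_k\delta^{k/2}
$$
for every product measure $\mu$ within $\rho$-distance $\delta$ of a member
of $\M$. The same bound therefore holds in $L_2(P)$ for every mixture $P$ of
such measures.
\end{theorem}

\begin{proof}
If $m\ge n$, take $g=f$. If $\delta\ge1$, take $g=\Pi^\lambda f$ with all
$\lambda_i=U$, and use Theorem \ref{key}(a) with $h=1/(2k)$ and $p=2$. So let
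$m<n$ and $\delta<1$. Put $m'=m-k+1\ge m/k$ and $h=\delta/(2k)$. For both
choices of $\delta$ we have $\delta^2\ge D/n$.

Let $\K$ be a maximal $\delta$-separated subset of $\M$, which is finite. For
$\nu\in\K$ let $\lambda(\nu)=\bigotimes_i((1-h)\nu_i+hU)$. Given $\mu$ as in
the statement, put $r_\nu=1+\rho(\mu,\nu)/\delta$. Some $\nu^0\in\K$ has
$\rho(\mu,\nu^0)\le2\delta$, and
\begin{equation}
\label{eq:count}
\#\{\nu\in\K:r_\nu<2^{j+1}\}\le(12\cdot2^j)^D,\qquad j\ge0.
\end{equation}
We shall construct nonnegative weights $Q_\nu\in V_{m'}$ with sum $1$, not
depending on $\mu$ or $f$, such that
\begin{equation}
\label{eq:weights}
\int\sum_{\nu\in\K}Q_\nu(x)\,r_\nu^q\,d\mu(x)\le C_k,\qquad q=4k+4.
\end{equation}

Assume this for the moment, and put
$g=\sum_\nu Q_\nu\Pi^{\lambda(\nu)}f\in V_m$. We have
$$
\frac1n\sum_i\Delta(\mu_i,\lambda(\nu)_i)\le\frac{(\rho(\mu,\nu)+h)^2}h
\le2k\delta r_\nu^2.
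$$
With $p=4D$ we also have $p/(nh)\le8k\delta$. Theorem \ref{key}(a) thus gives
$\norm{R^{\lambda(\nu)}f}_{L_p(\mu)}\le C_kL_k\delta^{k/2}r_\nu^k$. By
(\ref{eq:count}), $\sum_\nu r_\nu^{-p}\le2\cdot12^D\le3^p$. Hence the function
$\Xi=\max_\nu r_\nu^{-k-1}\abs{R^{\lambda(\nu)}f}$ satisfies
$$
\norm\Xi_{L_4(\mu)}\le\norm\Xi_{L_p(\mu)}\le C_kL_k\delta^{k/2}.
$$
Since $\abs{f-g}\le\Xi\sum_\nu Q_\nu r_\nu^{k+1}$, the theorem follows from
(\ref{eq:weights}) by the inequalities of Cauchy--Schwarz and Jensen.

\emph{Weights for $\delta=D/m+\sigma$.}
Let $z(x)$ be the orthogonal projection of $F_x=(F_{x_1},\dots,F_{x_n})$ onto
$\mathcal E$. It lies in the unit ball, and every linear functional of $z(x)$
belongs to $V_1$. Apply Lemma \ref{select} with degree $m'$ to
$K=\{F_\nu:\nu\in\K\}$, in the span of $K$ and $\mathcal E$. Let $Q_\nu(x)$
be the resulting polynomials evaluated at $z(x)$. As $D/m'\le k\delta$ and
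$\dist(z(x),K)\le\norm{z(x)-F_\mu}+2\delta$, we get
$$
\sum_\nu Q_\nu(x)r_\nu^q\le C_k\bigl(1+\norm{z(x)-F_\mu}/\delta\bigr)^q.
$$
If $(e^l)$ is an orthonormal basis of $\mathcal E$, then
$$
\norm{z(x)-F_\mu}^2\le4\delta^2+\sum_l\ip{e^l}{F_x-F_\mu}^2.
$$
Under $\mu$, each inner product is a sum of independent centred terms bounded
by $\norm{e_i^l}_2/n$. Its $L_q$-norm is therefore at most $C_k/\sqrt n$. So
the last sum has $L_{q/2}$-norm at most $C_k\dim\mathcal E/n\le C_k\delta^2$,
which proves (\ref{eq:weights}).

\emph{Weights for $\delta=\sqrt{D/m}$.}
Choose a uniformly random set $S$ of $m'$ indices, and select the $\nu\in\K$
which minimises $\sum_{i\in S}\norm{F_{x_i}-F_{\nu_i}}_2^2$, with ties broken
by a fixed rule. Let $Q_\nu(x)$ be the probability that $\nu$ is selected. It
belongs to $V_{m'}$. Fix $\nu$ with $\rho:=\rho(\mu,\nu)\ge4\delta$ and put
$$
X_i=\norm{F_{x_i}-F_{\nu_i}}_2^2-\norm{F_{x_i}-F_{\nu^0_i}}_2^2.
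$$
Then $\abs{X_i}\le\min\{1,2\norm{F_{\nu_i}-F_{\nu_i^0}}_2\}$, and under $\mu$
$$
\frac1n\sum_i\E X_i=\rho^2-\rho(\mu,\nu^0)^2\ge\frac34\rho^2,\qquad
\frac1n\sum_i\E X_i^2\le9\rho^2.
$$
Since $e^{-y}\le1-y+y^2$ for $\abs y\le1$, the average of the numbers
$\E e^{-X_i/24}$ is at most $1-\rho^2/64$. Selection of $\nu$ forces
$\sum_{i\in S}X_i\le0$. By independence and Maclaurin's inequality for
elementary symmetric means,
$$
\int Q_\nu\,d\mu\le\E_S\prod_{i\in S}\E e^{-X_i/24}
\le e^{-m'\rho^2/64}\le e^{-D(r_\nu-1)^2/(64k)}.
$$
By (\ref{eq:count}), for $j\ge3$ the total weight of those $\nu$ with
$2^j\le r_\nu<2^{j+1}$ is at most
$\min\{1,12\cdot2^je^{-4^j/(256k)}\}^D$. As $D\ge1$, this proves
(\ref{eq:weights}).
\end{proof}

\subsection{Exchangeable random variables}
The family of all i.i.d.\ laws has infinite dimension, and an exchangeable
law need not even be a mixture of its members. Nevertheless the accuracy
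$1/m$ can still be reached.

\begin{lemma}
\label{tree}
For every $m\ge1$ there are a finite set $\Lambda$ of probability measures on
$[0,1]$ with positive densities, and polynomials $Q_\lambda(\mu)$,
$\lambda\in\Lambda$, of degree at most $m$ in the $\mu$-masses of finitely
many intervals, with the following property. For every probability measure
$\mu$ on $[0,1]$, the numbers $Q_\lambda(\mu)$ are nonnegative, have sum $1$,
and satisfy
$$
\sum_{\lambda\in\Lambda}Q_\lambda(\mu)\,\Delta(\mu,\lambda)^{k/2}
\le C_km^{-k/2}.
$$
\end{lemma}

\begin{proof}
Again we describe a random choice of $\lambda$. Dyadic intervals are
half-open, except that those ending at $1$ are closed. An interval $I$ of
length $\abs I=2^{-j}$ has level $j$ and halves $I^-,I^+$.

\emph{Step 1: estimating all dyadic masses.}
Let $q=k+4$. For $N\ge1$, Lemma \ref{select} with $K=\{0,1/N,\dots,1\}$ gives
polynomials $Q^N_t$ of degree at most $N$ such that
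$$
\sum_tQ_t^N(\theta)\abs{t-\theta}^q\le C_k(N+1)^{-q},\qquad0\le\theta\le1.
$$
For $N=0$ put all the weight on $t=1/2$. Let
$m_j=\lfloor2^{-j/4}m/8\rfloor$, so that $\sum_{j\ge0}m_j\le m$.

Independently for each level $j$, draw multinomial counts $(N_I)$ with $m_j$
trials and cell probabilities $\mu(I)$. Then draw independent numbers $t_I$
from the weights $Q_t^{N_I}(\theta_I)$, where $\theta_I=\mu(I^-)/\mu(I)$ and
$0/0=1/2$. An outcome at level $j$ has probability
$$
m_j!\prod_I\frac{\mu(I)^{N_I}Q^{N_I}_{t_I}(\theta_I)}{N_I!}.
$$
The denominators in the $\theta_I$ cancel, so this is a polynomial of degree
at most $m_j$ in the masses $\mu(I^\pm)$. Define a probability measure $\nu$
by $\nu(I^-)=t_I\nu(I)$. For large $j$ we have $m_j=0$ and all $t_I=1/2$.
Thus there are finitely many possible $\nu$, each has a density, and the
probability of each is a polynomial of degree at most $m$.

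By construction,
$$
\abs{\nu(I^\pm)-\mu(I^\pm)}\le\abs{\nu(I)-\mu(I)}+\mu(I)\abs{t_I-\theta_I}.
$$
The count $N_I$ is binomial, and the binomial theorem gives
$$
\mu(I)^q\,\E(N_I+1)^{-q}\le
\E\frac{q!\,\mu(I)^q}{(N_I+1)\cdots(N_I+q)}\le\frac{q!}{(m_j+1)^q}.
$$
Summing over the ancestors of an interval $I$ of level $j$, we obtain
$\norm{\nu(I)-\mu(I)}_q\le C_k2^{j/4}/m$. Put $\tau(I)=\abs I^{-1/2}/m$ and
$Z=\sup_I\abs{\nu(I)-\mu(I)}/\tau(I)$. Then
$\E Z^q\le C_k\sum_j2^{j-jq/4}\le C_k$.

\emph{Step 2: filling the gaps in $\nu$.}
Call $I$ heavy if $\nu(I)\ge\tau(I)$. The interval $[0,1]$ is heavy, parents
of heavy intervals are heavy, and only finitely many intervals are heavy. So
the non-heavy halves of heavy intervals form a partition $\mathcal I$ of
$[0,1]$. Let $U_I$ and $\nu_I$ be the normalised restrictions to $I$, and put
$$
\lambda=\nu+\frac1{4m}\sum_{I\text{ heavy}}(U_I-\nu_I).
$$
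At each point, the fraction of $\nu$ which is removed is at most
$\frac14\sum_j2^{-j/2}<1$. Hence $\lambda$ is a probability measure,
determined by $\nu$ alone. On each $I\in\mathcal I$ the term coming from the
parent of $I$ gives $\lambda'\ge1/(8m\abs I)$.

Let $y\in I\in\mathcal I$, with $I$ of level $j$. The set of points to the
left of $I$ is a disjoint union of dyadic intervals of distinct levels at
most $j$. Therefore
$$
\abs{F_\mu(y)-F_\nu(y)}\le4Z\tau(I)+\max\{\mu(I),\nu(I)\}\le(5Z+1)\tau(I).
$$
Only the $j$ heavy intervals containing $y$ contribute to
$F_\lambda(y)-F_\nu(y)$, whose modulus is thus at most $j/(4m)\le\tau(I)$. It
follows that
$$
\Delta(\mu,\lambda)\le\sum_{I\in\mathcal I}8m\abs I^2(5Z+2)^2\tau(I)^2
=\frac{8(5Z+2)^2}m.
$$
The bound on $\E Z^q$ completes the proof.
\end{proof}

\begin{theorem}
\label{exch}
Let $m\ge k$. There is $g\in V_m$, depending linearly on $f$, such that
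$$
\norm{f-g}_{L_2(P)}\le C_kL_k\Bigl(\frac1m+\frac1{\sqrt n}\Bigr)^{k/2}
$$
for every exchangeable law $P$ on $\Omega$. If $f$ is symmetric, the same
bound holds for $\sup_\Omega\abs{f-g}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{tree} with degree $m-k+1\ge m/k$. Put $h=1/(2k\sqrt n)$ and
$\tilde\lambda=(1-h)\lambda+hU$. Convexity of $(a,b)\mapsto a^2/b$ gives
$\Delta(\mu,\tilde\lambda)\le\Delta(\mu,\lambda)+h$. Each mass $\mu_x(I)$
belongs to $V_1$ as a function of $x$, so
$$
g(x)=\sum_{\lambda\in\Lambda}Q_\lambda(\mu_x)\,
\Pi^{\tilde\lambda^{\otimes n}}f(x)
$$
belongs to $V_m$. Let $P_z$ be the law of a uniformly random permutation of
$z$. The weights are constant on its support, and Theorem \ref{key}(b) gives
$$
\norm{f-g}_{L_2(P_z)}\le C_kL_k\sum_\lambda Q_\lambda(\mu_z)
\bigl(\Delta(\mu_z,\lambda)+n^{-1/2}\bigr)^{k/2}.
$$
By Lemma \ref{tree} this is the required bound for $P_z$, and every
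exchangeable law is a mixture of the $P_z$. If $f$ is symmetric, so is $g$,
and the left side equals $\abs{f(z)-g(z)}$.
\end{proof}

\section{Examples\label{examples}}

The examples in this section test the bounds from below. The first two use
the same functions. Let $a(t)=\sin^2(\pi t/2)$ and $b(t)=\sin^2\pi t$, so
that $a'^2+b'^2\le42b$. For $\omega>0$ put
$$
e_\omega(x)=\prod_{j=1}^n\exp\bigl(\omega(\mathrm i\,a(x_j)-b(x_j))\bigr).
$$
On $\{0,1\}^n$ this equals $\exp(\mathrm i\omega\sum_jx_j)$. With
$B=\sum_jb(x_j)$,
$$
\sum_{\abs S=k}\abs{\partial_Se_\omega(x)}^2
\le e^{-2\omega B}\frac{(42\omega^2B)^k}{k!}\le(21\omega)^k.
$$
So the real and imaginary parts of $e_\omega$ have $L_k\le(21n\omega)^{k/2}$
for all $k$.

\subsection{Example 1: one common factor}
Let $m+1\le\sqrt n/2$. Draw $N$ from the binomial law with parameters $m+1$
and $1/2$, and let the $x_j$ be independent Bernoulli variables with mean
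$\theta=N/(m+1)$. The resulting law $P$ is exchangeable, and it is a mixture
over a family with $D=1$.

Take $f=\operatorname{Re}e_\omega$ with $\omega=\pi(m+1)/n$, so that
$L_k\le(66(m+1))^{k/2}$. For $g\in V_m$, the conditional mean
$\E(g\mid\theta)$ is a polynomial of degree at most $m$ in $\theta$. Hence
$\E(-1)^Ng=0$, and
$$
\norm{f-g}_{L_2(P)}\ge\E(-1)^Nf
=\E\cos\Bigl(\omega\sum_j(x_j-\theta)\Bigr)
\ge1-\frac{n\omega^2}8\ge\frac23.
$$
The rate $m^{-k/2}$ in Theorems \ref{latent} and \ref{exch} is therefore best
possible, for every $k$.

\subsection{Example 2: independent coins}
Let $P$ be uniform on $\{0,1\}^n$ and let $m<n$. Choose $\omega\in(0,\pi]$
with $\sin^2(\omega/2)=(m+1)/n$, so that $\omega\le\pi\sqrt{(m+1)/n}$. For
$x_j\in\{0,1\}$,
$$
e^{\mathrm i\omega x_j}=e^{\mathrm i\omega/2}
\bigl(\cos(\omega/2)+\mathrm i(2x_j-1)\sin(\omega/2)\bigr).
$$
The squared distance from $e_\omega$ to the functions of order $m$ is thus
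the probability that a binomial variable with mean $m+1$ is at least $m+1$.
An integer mean of a binomial law is also a median, so this probability is at
least $1/2$. Either the real or the imaginary part of $e_\omega$ is therefore
at distance at least $1/2$ from $V_m$, while
$L_k\le66^{k/2}(n(m+1))^{k/4}$. So Theorem \ref{indep} is sharp in its whole
range. For $k=1$ and $m=0$ this is the well-known failure of Euclidean
concentration on the discrete cube; see \cite[Chapter 1]{LT}.

One can give the marginals densities by replacing $x_j$ with
$\abs{x_j-\eta u_j}$, where the $u_j$ are independent and uniform on $[0,1]$.
Averaging over the $u_j$ preserves the interaction order, so the distance
remains at least $1/2-o(1)$ as $\eta\to0$. The bound $\gamma^k\abs f_k^2$ on
the squared error in \cite[Theorem 3.3]{HP}, where $\gamma\le1/4$ for
marginals on $[0,1]$, thus needs a further hypothesis, such as a Poincar\'e
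inequality for the marginals with constant $\gamma$.

\subsection{Example 3: several common factors}
Let $k=1$ and let $D\le m$ be an integer dividing $n$. Split the variables
into $D$ equal groups, and let those in group $j$ be independent Bernoulli
variables with mean $\theta_j$. As $\theta$ runs over $[0,1]^D$, these laws
form a family of dimension at most $D$.

In the norm $\frac1D\sum_j\abs{\theta_j}$, a ball of radius $\eta=D/(4e^2m)$
has volume less than $(2e\eta)^D$. So $[0,1]^D$ contains an $\eta$-separated
set with more than $(2em/D)^D\ge\binom{m+D}D$ points. On this set there are
numbers $c_\theta$, with $\sum\abs{c_\theta}=1$, which annihilate all
polynomials of degree at most $m$. Let $P$ be the mixture with weights
$\abs{c_\theta}$.

Extend $\operatorname{sgn}c_\theta$ to a $2/\eta$-Lipschitz function $G$ with
$\abs G\le1$. On $\{0,1\}^n$ let $f$ be $G$ evaluated at the group means. In
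the Euclidean norm,
$$
\abs{f(x)-f(y)}\le\min\Bigl\{2,\frac{2\norm{x-y}^2}{\eta n}\Bigr\}
\le\frac{2\norm{x-y}}{\sqrt{\eta n}}.
$$
After Lipschitz extension and an arbitrarily slight mollification, $f$ is
smooth and $L_1\le4e\sqrt{m/D}$. For $g\in V_m$,
$$
\norm{f-g}_{L_2(P)}\ge\sum_\theta c_\theta\E(f-g\mid\theta)
=\sum_\theta c_\theta\E(f\mid\theta).
$$
By the law of large numbers this exceeds $1/2$ for large $n$. So the bound
$CL_1\sqrt{D/m}$ is sharp in both $D$ and $m$.

\subsection{Example 4: orders below the latent dimension}
Let $D$ be an integer dividing $n$ and let $1\le m\le D/50$. A greedy choice,
together with Hoeffding's inequality, gives at least $e^{D/8}$ points of
$\{0,1\}^D$ with pairwise Hamming distances at least $D/4$. Repeat each
coordinate $n/D$ times to obtain a set $K\subset\Omega$. It has at most $2^D$
points, so its point masses form a family of dimension at most $D$.

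The restriction of $V_m$ to $K$ has linear dimension at most
$(eD/m)^m<e^{D/8}$. Hence there are numbers $c_z$, $z\in K$, with
$\sum\abs{c_z}=1$, which annihilate $V_m$. Fix a smooth $\phi$ with
$\phi(0)=1$ and $\phi=0$ on $[1/16,\infty)$, and put
$$
P=\sum_{z\in K}\abs{c_z}\delta_z,\qquad
f(x)=\sum_{z\in K}\operatorname{sgn}(c_z)\,\phi\bigl(\norm{x-z}^2/n\bigr).
$$
The bumps do not overlap. For $\abs S=k$, the derivative $\partial_S$ of a
bump is $\phi^{(k)}(\norm{x-z}^2/n)\prod_{i\in S}2(x_i-z_i)/n$, so
$L_k\le C_k$ for every $k$. In $L_2(P)$ the function $f$ has norm $1$ and is
orthogonal to $V_m$. Its best approximation of order $m$ is therefore zero.
The case $D=n$ shows that, for general $f$, some assumption on $P$ is
unavoidable.

\section{Conclusion}
Under the smoothness condition of Hegland and Pestov, low-order additive
models do not need weak dependence or concentration of measure. For
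conditionally independent predictors, the order required in the worst case is
proportional to the dimension of the latent family and does not grow with the
number of predictors. When $n$ is large, the worst error decays like
$m^{-k/2}$, both for a latent family of fixed dimension and for exchangeable
predictors.

Some questions are left open. We have not determined the exact rate when the
terms involving $n$ dominate in (\ref{eq:main}) and (\ref{eq:main2}), nor the
best dependence on $D$ when $k\ge2$ and $m\gg D$. The results concern the
approximation error only, and the cost of fitting such models to data is not
addressed.

\end{document}
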